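# Exact High-SNR Exponents of the Gap to Sum Capacity under Separate Decoding in Overloaded MIMO DS-CDMA Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close multiuser detection followed by single-user decoding can come to the sum capacity of a MIMO DS-CDMA channel when the modulation is optimized. We assume Gaussian spreading sequences, i.i.d. Rayleigh fading known only to the receiver, $M$ transmit and $N$ receive antennas, and an overloaded system with $\beta$ users per chip. Put $r=N/\beta$. In the many-user limit, the smallest gap decays at high SNR as $\mathrm{SNR}^{-2d}$, up to logarithmic factors. For space-time spreading, $d=N(1-r/M)$ if the antennas are modulated independently, and $d=N(M-r)$ if they are modulated jointly. For time spreading, $d=N(1-r/\min(M,N))$. The lower bound covers every modulation and every detector. The upper bound is attained by lattice Gaussian modulation with the nonlinear MMSE detector. The proofs do not use the replica method.

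## I. Introduction

A multiuser receiver becomes much simpler if a detector processes each symbol period on its own and passes its outputs to independent single-user decoders. The price of this separation depends strongly on the modulation. Gaussian symbols achieve the sum capacity under joint decoding, but under separate decoding they leave an overloaded code-division multiple-access (CDMA) system interference limited [2].

Following Tanaka's replica analysis [3], Müller and Gerstacker [4] and Guo and Verdú [5] expressed the separation loss of a given modulation through its multiuser efficiency. The underlying formulas have since been proved for i.i.d. scalar symbols and Gaussian matrices, under technical conditions [6], [7]. Wu and Verdú [8] related the high-SNR estimation error of a fixed input law to its dimension. For multiple-input multiple-output direct-sequence CDMA (MIMO DS-CDMA), linear detectors were analyzed in [9], [10].

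Takeuchi, Tanaka, and Yano [1] extended the replica analysis to MIMO DS-CDMA. They compared space-time spreading (STS), with one sequence per antenna, and time spreading (TS), with one sequence per user. They observed numerically that QPSK with the minimum mean-squared error (MMSE) detector comes very close to the sum capacity at loads just below a waterfall transition. They also concluded that STS and TS are comparable, and that STS needs no space-time encoding.

We ask how much closer the best modulation can come. The works above evaluate a given input law, and we know of no published lower bound on this gap that holds for all of them. We prove such a bound and match it up to logarithmic factors. The gap behaves as the *square* of a single-user error probability. On this scale STS and TS differ when $M>N$, and joint modulation across the antennas multiplies the exponent of STS by $M$.

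Section II fixes the model and Section III states the results. Sections IV–VI contain examples, discussion, and conclusions. The main proofs are in the appendices.

Information is measured in nats. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius, and operator norms, and $\phi_\Sigma$ for the density of $\mathcal{CN}(0,\Sigma)$. Positive constants $c,C$ may change from line to line and depend only on $M,N,\beta$ unless stated otherwise. The abbreviation w.h.p. means with probability tending to one in the many-user limit.

## II. Model

### A. MIMO DS-CDMA Channel

There are $K$ users and $L$ chips. User $k$ has a symbol vector $x_k\in\mathbb C^M$ and an $N\times M$ channel matrix $H_k$. The $L\times N$ received matrix is

$$Y=\sum_{k=1}^K S_k\,u_k(x_k)+Z,\qquad u_k(x)=\begin{cases}\sqrt\rho\,\mathrm{diag}(x)H_k^T&\text{for STS},\\ \sqrt\rho\,x^TH_k^T&\text{for TS}.\end{cases}\tag{1}$$

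Here $\rho$ is the SNR per transmit antenna. The columns of the $L\times J$ matrix $S_k$ are the spreading sequences, with $J=M$ for STS and $J=1$ for TS. We put $S=[S_1\cdots S_K]$ and also write (1) in vector form as $Y=Ax+Z$, with $A=[A_1\cdots A_K]$. We drop the index $k$ when discussing a single user.

**Assumption 1.** The entries of $S$, $H_k$, and $Z$ are independent, with laws $\mathcal{CN}(0,1/L)$, $\mathcal{CN}(0,1/N)$, and $\mathcal{CN}(0,1)$, respectively.

**Assumption 2.** The $x_k$ are independent of each other and of $(S,\{H_k\},Z)$, and $K^{-1}\sum_k\mathbb E|x_k|^2\le M$.

A *modulation* is a choice of laws $P_1,\dots,P_K$ satisfying Assumption 2. The laws may differ between users and may depend on $K,L,\rho$. A modulation is *per-antenna* if each $x_k$ has independent entries.

The *many-user limit* is $K,L\to\infty$ with $K/L\to\beta$ and $\rho$ fixed.

### B. Receiver Structure

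The receiver knows $\mathcal A=(S,\mathcal H)$, where $\mathcal H=\{H_k\}$. The MMSE detector outputs $\hat x_k=\mathbb E[x_k|Y,\mathcal A]$. Define

$$\mathcal C_{\rm sep}=\frac1L\sum_kI(x_k;\hat x_k|\mathcal A),\qquad \mathcal C_{\rm app}=\frac1L\sum_kI(x_k;Y|\mathcal A),$$

$$\mathcal C_{\rm joint}=\frac1LI(x;Y|\mathcal A),\qquad \mathcal C_{\rm sum}=\frac1L\mathbb E\Psi,\qquad\Psi=\ln\det(I+A^HA).$$

Then $\mathcal C_{\rm sep}\le\mathcal C_{\rm app}\le\mathcal C_{\rm joint}\le\mathcal C_{\rm sum}$. For the last inequality, replace the input by a Gaussian one with the same covariance. Then average this covariance over user permutations, antenna permutations, and phase rotations, using concavity of $\ln\det$.

Thus $\mathcal C_{\rm sum}$ is the sum capacity of the given spreading scheme. By data processing, $\mathcal C_{\rm app}$ bounds the spectral efficiency of every detector front end, including all those considered in [1].

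## III. Main Results

**Definition 1.** Let $r=N/\beta$. Let $M_0=M$ for STS and $M_0=\min(M,N)$ for TS. The system is *overloaded* if $r<M_0$.

**Definition 2.** For an overloaded system, $d,\mu,\nu$ are as follows.

| Transmitter class | $d$ | $\mu$ | $\nu$ |
|---|---|---|---|
| STS, per-antenna modulation | $N(1-r/M)$ | $0$ | $0$ |
| STS, any modulation | $N(M-r)$ | $0$ | $2M$ |
| TS, any modulation, $M<N$ | $N(1-r/M)$ | $0$ | $0$ |
| TS, any modulation, $M=N$ | $N-r$ | $0$ | $2$ |
| TS, any modulation, $M>N$ | $N-r$ | $2/N$ | $0$ |

In both propositions below, Assumptions 1 and 2 hold, the system is overloaded, and $\rho\ge\rho_0(M,N,\beta)$. Limits are many-user limits.

**Proposition 1.** *Every sequence of modulations in the transmitter class satisfies*

$$\liminf\,(\mathcal C_{\rm sum}-\mathcal C_{\rm app})\ge c\,\rho^{-2d}(\ln\rho)^{-\mu}.$$

**Proposition 2.** *The class contains a sequence of lattice Gaussian modulations, common to all users, with*

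$$\limsup\,(\mathcal C_{\rm sum}-\mathcal C_{\rm sep})\le C\,\rho^{-2d}(\ln\rho)^{\nu}.$$

*For TS these modulations are per-antenna.*

The proofs are in Appendices D and E. The square in Proposition 1 comes from the following finite-size inequality, proved in Appendix A. It converts symbols that are confusable for one user into a loss for every pair of users.

**Lemma 1.** *Let $K\le2\beta L$. Suppose that a partner $x_k'$ can be drawn from $(x_k,H_k)$ so that $(x_k,x_k')$ is exchangeable given $H_k$ and $\|u_k(x_k-x_k')\|\le1$. Put $\varepsilon=K^{-1}\sum_k\mathbb E\|u_k(x_k-x_k')\|^2$. Then*

$$\mathcal C_{\rm joint}-\mathcal C_{\rm app}\ge\frac{c}{L^2}\Big(\frac{K^2\varepsilon^2}{N}-K\Big).$$

For TS with $M>N$, the relevant confusions occur between distant symbols whose difference is nearly annihilated by $H$. Appendix B shows that no constellation avoids them.

**Lemma 2.** *Let $\mathcal X\subset\mathbb C^M$ consist of $n\ge2$ points in a ball of radius $t$. Let $x$ be uniform on $\mathcal X$ and independent of $H$, and put $\varrho=\min_{x'\in\mathcal X\setminus\{x\}}|H(x-x')|$. Then, for all $s>0$,*

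$$\Pr(\varrho\le s)\ge c\min\{1,\;n(s/t)^{2N}\}.$$

The two propositions determine the optimal exponent.

**Corollary 1.** *Let $\mathcal G(\rho)=\limsup\inf(\mathcal C_{\rm sum}-\mathcal C_{\rm sep})$, with the infimum over the modulations in the class. In an overloaded system,*

$$\lim_{\rho\to\infty}\frac{-\ln\mathcal G(\rho)}{\ln\rho}=2d.$$

*Moreover, $\mathcal G(\rho)=\Theta(\rho^{-2d})$ for per-antenna STS, and for TS with $M<N$. If the system is not overloaded, then $\mathcal G(\rho)\ge\rho^{-o(1)}$.*

The last assertion is proved at the end of Appendix D.

## IV. Numerical Examples

The table lists exact values of $2d$. Each scheme is compared with its own sum capacity.

| $(M,N,\beta)$ | TS | STS, per-antenna | STS, joint |
|---|---|---|---|
| $(2,2,2)$ | 2 | 2 | 4 |
| $(4,4,2)$ | 4 | 4 | 16 |
| $(4,2,2)$ | 2 | 3 | 12 |
| $(4,2,1)$ | no power-law decay | 2 | 8 |

For $M=N$, the setting of the numerical results in [1], TS and per-antenna STS have the same exponent. Transmit antennas beyond $N$ raise the exponent of STS and leave that of TS unchanged.

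## V. Discussion

The conclusion in [1] that STS needs no space-time encoding assumes independent symbols on the antennas. Corollary 1 measures the cost of that assumption. Joint modulation within a single symbol period multiplies the exponent by $M$ under STS, whereas it leaves the exponent of TS unchanged.

The number $d$ is a diversity order of the single-user channel into which [1] decouples the system, at multiplexing gain $r$ per user. This channel is a single-input multiple-output channel for per-antenna STS, and $M$ such channels in parallel for joint STS [11], [15]. For TS it is a MIMO channel with block length one.

The diversity-multiplexing tradeoff is known for block lengths of at least $M$ [11], [12]. For block length one, a sphere-packing argument settles $M\le N$ [11]. We have not found a converse such as Lemma 2 for $M>N$ in the literature.

Several ingredients are borrowed:

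- Lattice Gaussian signaling and its flatness estimates follow Ling and Belfiore [13].
- The lattice for joint STS is the classical number-field construction for fading channels [14].
- The sum-and-difference variables in Appendix A come from correlation inequalities [16].
- Perturbing a Gaussian observation to control posterior fluctuations is standard in the rigorous theory of CDMA [7], [20].

## VI. Conclusion

For overloaded MIMO DS-CDMA with Gaussian spreading and i.i.d. Rayleigh fading, we have found the exact exponent at which separate decoding can approach the sum capacity. The MMSE detector attains it. The logarithmic factors in three rows of Definition 2 remain open. The results give no numerical guarantee at a particular SNR and do not address the complexity of MMSE detection.

## Appendix A. Proof of Lemma 1

**Lemma 3.** *Let $Q$ be real symmetric with zero diagonal and $\|Q\|_{\rm op}\le\lambda$. Let $\mathsf U$ be uniform on sign vectors, and let $\mathsf Q(\sigma)\propto e^{-\sigma^TQ\sigma}$. Then $\mathrm{KL}(\mathsf Q\|\mathsf U)\ge c_\lambda\|Q\|^2$, where $c_\lambda>0$ depends only on $\lambda$.*

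*Proof.* Put $f=-\sigma^TQ\sigma$ and $\varphi(s)=\ln\mathbb E_{\mathsf U}e^{sf}$. By a random partition, the coordinates can be split into two parts with $\|Q_{21}\|^2\ge\|Q\|^2/4$.

Draw the first part $\sigma^{(1)}$ uniformly and put $h=Q_{21}\sigma^{(1)}$. Draw the other signs independently with means $-\theta\tanh h_k$, where $\theta=1/(1+\lambda)$. Let $\tau=\sum_k\mathbb E\tanh^2h_k$. Under this law, $\mathbb Ef\ge(2\theta-\lambda\theta^2)\tau$, and the divergence from $\mathsf U$ is at most $\theta^2\tau$. The Gibbs variational inequality gives $\varphi(1)\ge\theta\tau$.

We have $\mathbb Eh_k^2\le\lambda^2$ and $\mathbb Eh_k^4\le3(\mathbb Eh_k^2)^2$. The Paley–Zygmund inequality therefore gives $\varphi(1)\ge c'_\lambda\|Q\|^2$.

The Hanson–Wright estimate states that $\varphi(s)\le Cs^2\|Q\|^2$ for $0\le s\le c/\lambda$, with absolute constants [17, proof of Theorem 1.1]. Since $\mathbb E_{\mathsf Q}f\ge\varphi(1)$,

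$$\mathrm{KL}(\mathsf Q\|\mathsf U)\ge s\,\mathbb E_{\mathsf Q}f-\varphi(s)\ge(c'_\lambda s-Cs^2)\|Q\|^2.$$

Take $s$ small. ∎

For a law on a product space, let $\mathrm{TC}$ denote its divergence from the product of its marginals. This is also its smallest divergence from a product law. Since the users are independent,

$$L(\mathcal C_{\rm joint}-\mathcal C_{\rm app})=\mathbb E\,\mathrm{TC}(x\,|\,Y,\mathcal A).$$

Suppose that each coordinate passes through its own channel $x_k\mapsto(\sigma_k,w_k)$. Product laws remain product laws, also after conditioning on $w$. Data processing and the chain rule thus give

$$\mathrm{TC}(x)\ge\mathbb E\,\mathrm{TC}(\sigma\,|\,w).\tag{2}$$

We apply (2) twice.

*Reduction to binary symbols.* Draw the partners and independent fair signs $\sigma_k$. Reveal $w_k=(w_k^+,w_k^-)$, equal to $(x_k,x_k')$ if $\sigma_k=1$ and to $(x_k',x_k)$ otherwise. By exchangeability, $\sigma$ is uniform given $(w,\mathcal A)$. Put

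$$\Delta_k=u_k(w_k^+-w_k^-),\qquad v_k=S_k\Delta_k/2,\qquad G_{jk}=\mathrm{Re}\,\mathrm{tr}(v_j^Hv_k).$$

Up to a known shift, $Y=\sum_k\sigma_kv_k+Z$. The posterior $\mathsf P$ of $\sigma$ is therefore proportional to $\exp(b^T\sigma-\sigma^TG\sigma)$ for some $b$. Also, $\|G\|_{\rm op}\le\|S\|_{\rm op}^2/4$.

*Removal of the linear term.* Draw $\sigma,\sigma'$ independently from $\mathsf P$. The pairs $(\sigma_k,\sigma_k')$ have $\mathrm{TC}$ equal to $2\,\mathrm{TC}(\mathsf P)$. Reveal $\sigma+\sigma'$, and let $B=\{k:\sigma_k\ne\sigma_k'\}$. The conditional law of $\sigma_B$ is proportional to $\exp(-2\sigma_B^TG_{BB}\sigma_B)$ and has uniform marginals.

Since $\mathbb E\|S\|_{\rm op}\le C$, we can choose $C_1$ so that $E=\{\|S\|_{\rm op}\le C_1\}$ has probability at least $23/24$. By (2) and Lemma 3,

$$L(\mathcal C_{\rm joint}-\mathcal C_{\rm app})\ge c\sum_{j\ne k}\mathbb E\big[1_E\,G_{jk}^2\,1\{j,k\in B\}\big].\tag{3}$$

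*Evaluation.* Let $p_\pm=\mathsf P(\sigma_j=\sigma_k=\pm1)$. By concavity, revealing the other signs can only decrease the mean of $\sqrt{p_+p_-}$. After they are revealed, this mean is the Bhattacharyya integral $\frac14e^{-\|v_j+v_k\|^2}$. Hence, on $E$,

$$\Pr(j,k\in B\,|\,w,\mathcal A)\ge\mathbb E[p_+p_-|w,\mathcal A]\ge\tfrac1{16}e^{-2\|v_j+v_k\|^2}\ge c.$$

The $\Delta_k$ are independent of each other and of $S$. Given them, Gaussian moments yield

$$\mathbb E_SG_{jk}^2=\frac{\|\Delta_k\Delta_j^H\|^2}{32L},\qquad\mathbb E_SG_{jk}^4\le6(\mathbb E_SG_{jk}^2)^2.$$

By Cauchy–Schwarz, restricting to $E$ loses at most half of the second moment.

Put $R_k=\mathbb E\Delta_k^H\Delta_k$, an $N\times N$ matrix with trace at most one. The right side of (3) is at least $(c/L)\sum_{j\ne k}\mathrm{tr}(R_jR_k)$, and

$$\sum_{j\ne k}\mathrm{tr}(R_jR_k)\ge\mathrm{tr}\Big[\Big(\sum_kR_k\Big)^2\Big]-K\ge\frac{(K\varepsilon)^2}{N}-K.\qquad∎$$

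## Appendix B. Proof of Lemma 2

By translation and scaling, assume that $\mathcal X$ lies in the unit ball. Put $p=2MN$, $q=2N$, and $\sigma=\min\{s/16,\,n^{-1/q}\}$. Give pairs $z=(H,y)$, with $y\in\mathbb C^N$, the norm $\|H\|+|y|$. Define

$$k(z,\ell)=\#\{x\in\mathcal X:|Hx-y|\le\ell\}.$$

Call $z$ a *crossing* if $\|H\|\le1$ and $k(z,0)\ge2$. For a crossing, let $\ell(z)$ be the largest $\ell$ with $k(z,\ell)\ge(\ell/\sigma)^q$. Then $\sigma\le\ell(z)\le1$.

The Vitali covering lemma gives crossings $z_i=(H_i,y_i)$, with $\ell_i=\ell(z_i)$, such that the balls $B(z_i,3\ell_i)$ are disjoint and the balls $B(z_i,15\ell_i)$ cover all crossings.

If $(H,Hx)\in B(z_i,15\ell_i)$ for some $H$, then $|H_ix-y_i|\le15\ell_i$. By maximality of $\ell_i$, at most $(15\ell_i/\sigma)^q$ points $x$ have this property. For each $x\ne x'$, the set $\{H:\|H\|\le1,\ Hx=Hx'\}$ is a unit ball of real dimension $p-q$. The $i$th covering ball accounts for at most $C\ell_i^{p-q}$ of its volume. Summing over pairs gives

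$$n^2\le C\sum_i(\ell_i/\sigma)^{2q}\ell_i^{p-q}.\tag{4}$$

Now let $\|H-H_i\|\le\ell_i$. The $k_i\ge\max\{2,(\ell_i/\sigma)^q\}$ points counted by $k(z_i,\ell_i)$ satisfy $|Hx-y_i|\le2\ell_i$. If $4\ell_i\le s$, all of them have $\varrho\le s$. Otherwise, a volume comparison shows that at most

$$(1+4\ell_i/s)^q\le(\ell_i/2\sigma)^q\le k_i/2$$

of them have $\varrho>s$.

These pairs $(x,H)$ satisfy $(H,Hx)\in B(z_i,3\ell_i)$, so no pair is counted for two indices. The density of $H$ is bounded below on $\|H\|\le2$. Using (4),

$$n\Pr(\varrho\le s)\ge c\sum_i(\ell_i/\sigma)^q\ell_i^p\ge c\,n^2\sigma^q.\qquad∎$$

## Appendix C. Order of the Sum Capacity

**Lemma 4.** *In an overloaded system with $\rho\ge1$, every limit point $\mathcal C_*$ of $\mathcal C_{\rm sum}$ satisfies $|\mathcal C_*-N\ln\rho|\le C$.*

*Proof.* Jensen's inequality gives $\mathcal C_{\rm sum}\le N\ln(1+KM\rho/(NL))$.

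For the lower bound, let $\Gamma=W^HW/L$, where $W$ is an independent $L\times N$ matrix with i.i.d. $\mathcal{CN}(0,1)$ entries. For $v=(v_1,\dots,v_K)$, put

$$D(v)=\frac1L\sum_ku_k(v_k)^Hu_k(v_k),\qquad q_k(v_k)=\mathrm{tr}\big(u_k(v_k)\Gamma u_k(v_k)^H\big).$$

Gaussian integration gives

$$\mathbb E_S\,e^{-t|Av|^2}=\det(I+tD(v))^{-L}=\mathbb E_\Gamma\prod_ke^{-tq_k(v_k)}.\tag{5}$$

For a single user, $\mathbb E_He^{-q(v)/2}$ equals $\det(I+\rho|v|^2\Gamma/2N)^{-1}$ under TS. Under STS it is the product of such factors over the entries $v^m$ of $v$.

Fix $\alpha\in(1/\beta,M_0/N)$. Use $1+ts\ge\min(1,t)^\theta(1+s)^\theta$, valid for $0<\theta\le1$, with $\theta=\alpha$ for TS and $\theta=\alpha/M$ for STS. This gives

$$e^{-|v|^2/2}\,\mathbb E_He^{-q(v)/2}\le f_0(v)\det(I+\rho\Gamma)^{-\alpha},\tag{6}$$

where

$$f_0(v)=e^{-|v|^2/2}\times\begin{cases}\min(1,|v|^2/2N)^{-\alpha N}&\text{for TS},\\ \prod_m\min(1,|v^m|^2/2N)^{-\alpha N/M}&\text{for STS}.\end{cases}$$

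Since $\alpha N<M$, the function $f_0$ is integrable on $\mathbb C^M$.

By Stirling's formula, the Wishart density of $\Gamma$ is at most $C^L(\det\Gamma)^{L-N}e^{-L\,\mathrm{tr}\,\Gamma}$. Consequently, when $\alpha K\ge L\ge N$, for all $R\ge0$ and $t>0$,

$$\mathbb E\big[\det(I+\rho\Gamma)^{-\alpha K}1\{\|\rho\Gamma\|_{\rm op}\ge R\}\big]\le C^L(1+R)^{L-\alpha K}\rho^{-N(L-N)},\tag{7}$$

$$\Pr(\lambda_{\min}(\Gamma)\le t)\le C^Lt^{L-N}.\tag{8}$$

For (7), cancel $(\det\Gamma)^{L-N}$ against $L-N$ powers of $\det(I+\rho\Gamma)$. For (8), bound each eigenvalue $\lambda$ other than the smallest by $e^{\lambda/2}$.

Finally,

$$e^{-\Psi}=(2\pi)^{-KM}\int e^{-|v|^2/2-|Av|^2/2}\,dv.\tag{9}$$

Equations (5)–(7) with $R=0$ give $\mathbb Ee^{-\Psi}\le C^L\rho^{-N(L-N)}$. Now use $\mathbb E\Psi\ge-\ln\mathbb Ee^{-\Psi}$. ∎

## Appendix D. Proof of Proposition 1

We may assume $\mathcal C_{\rm sum}-\mathcal C_{\rm app}\le1$. By Lemma 4, for large $L$,

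$$\frac1K\sum_kI(x_k;Y|\mathcal A)\ge r\ln\rho-C.\tag{10}$$

By Lemma 1, it suffices to construct partners with $\varepsilon\ge c\rho^{-d}(\ln\rho)^{-\mu/2}$.

### 1. Reduction to uniform constellations

Partition $\mathbb C^M$ into cubic cells of side $\delta=\rho^{-1/2}$. Given the other users and the cell of $x_k$, the residual signal has mean received energy at most $2M$. Hence $I(x_k;Y|\mathcal A)$ is at most the entropy of the cell plus $2M$.

Choose $k$ uniformly, and let $\ell=-\ln P_k(\text{cell of }x_k)$. By (10), $\mathbb E\ell\ge h+3$ for some $h=r\ln\rho-C$. Thus

$$\sum_{j\ge1}\Pr(\ell\ge h+j)\ge2>\sum_{j\ge1}j^{-2},$$

so $\Pr(\ell\ge h+j)\ge j^{-2}$ for some $j\ge1$.

Intersect this event with $\{|x_k|\le b\}$, where $b^2=2Mj^2$, and with the most likely of the $4^M$ parity classes of cells. By Markov's inequality, the resulting event $E$ has probability at least $2w$, where $w=4^{-M-1}j^{-2}$. At least $wK$ users therefore have $P_k(E)\ge w$.

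For such a user, given $E$, each cell has probability at most $1/n$, where $n=\lfloor we^{h+j}\rfloor$. A probability vector with entries at most $1/n$ is a mixture of uniform laws on $n$-element sets. Draw such a set of cells, and then one point in each cell from its conditional law. This represents $x_k$, given $E$, as a uniform point of a random $\delta$-separated set $\mathcal X$ of $n$ points in the ball of radius $b$.

For large $\rho$,

$$4\le c\rho^re^jj^{-2}\le n\le C(\rho j^2)^M,\tag{11}$$

where the last inequality is a volume bound. In particular, $j\le C\ln\rho$ and $\ln n\le C\ln\rho$.

We choose partners through matchings that depend on the set and on $H$, but not on the transmitted point. Exchangeability follows. In all unmatched cases we put $x'=x$.

### 2. STS, and TS with $M\le N$

Divide $[-b,b]^{2M}$ into at most $n/2$ cubes of squared diameter at most $Cb^2n^{-1/M}$. Pair up points within each cube. At least half of $\mathcal X$ is paired. By (11), the difference $v$ of each pair satisfies

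$$1\le\rho|v|^2\le C\rho^{1-r/M}j^4e^{-j/M}.$$

Keep a pair if $\frac12\le\|u(v)\|^2\le1$. This has probability at least $c(\rho|v|^2)^{-N'}$, where $N'=N$ for TS and $N'=MN$ for STS. For STS it suffices that every column $h_m$ of $H$ satisfies $\frac12\le\rho|v|^2|h_m|^2\le1$. Hence, uniformly in $j$,

$$\varepsilon\ge cw^2\big(\rho^{1-r/M}j^4e^{-j/M}\big)^{-N'}\ge c\rho^{-N'(1-r/M)}.$$

For per-antenna STS, the cell entropy is a sum over the antennas. Apply the construction to the $KM$ scalar symbols, with $(M,r)$ replaced by $(1,r/M)$. For each user, change only the symbol whose partner gives the largest mean energy. Independence of the entries preserves exchangeability, and $\varepsilon\ge c\rho^{-N(1-r/M)}$.

### 3. TS with $M>N$

Lemma 2 supplies near collisions. We must also ensure that they are not much closer than $\delta$.

While more than $n/2$ points of $\mathcal X$ remain, consider the closed balls that are centered at a remaining point and contain $n'\ge2$ remaining points. Choose one that maximizes $\lambda=n'/t^{2N}$, where $t$ is its radius, and remove its points as a group.

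Every group has $t\ge\delta$ and $\lambda\ge cn/b^{2N}$. By maximality, the $(i-1)$th nearest neighbor of a point $x$ within its group is at distance at least $(i/\lambda)^{1/2N}$. Summing within the group gives

$$\sum_{x'\ne x}|x-x'|^{-2N}\le\lambda\ln n.\tag{12}$$

Represent a uniform point of the group as a uniform point of a uniformly random subset of size $n''=\min\{n',\lfloor2(t/\delta)^{2N}\rfloor\}$. Define $\varrho$ within this subset. The number $\omega=n''(\delta/t)^{2N}$ satisfies $\min(1,\lambda\delta^{2N})\le\omega\le2$.

Lemma 2 gives $\Pr(\varrho\le\delta)\ge c\omega$. Since $\Pr(|Hv|\le s)\le C(s/|v|)^{2N}$, a union bound and (12) give $\Pr(\varrho\le\theta\delta)\le C\theta^{2N}\omega\ln n$. Taking $\theta^{2N}$ to be a small multiple of $1/\ln n$ yields

$$\Pr(\theta\delta<\varrho\le\delta)\ge c\omega.$$

Join each point with $\theta\delta<\varrho\le\delta$ to a point attaining its minimum. If two points are joined to the same target, their images under $H$ subtend an angle of at least $60^\circ$ at the image of the target. The graph thus has bounded degree, and a maximal matching contains a fixed fraction of its edges.

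Every matched pair satisfies $\theta\le\|u(x-x')\|\le1$. Therefore

$$\varepsilon\ge c(\ln\rho)^{-1/N}\min\{j^{-4},\;j^{-6-2N}e^j\rho^{r-N}\}\ge c(\ln\rho)^{-1/N}\rho^{r-N},$$

because $j\le C\ln\rho$ and $r<N$. This proves Proposition 1. ∎

### 4. Systems that are not overloaded

By submodularity of $\ln\det$, the quantity $\mathbb E\Psi/K$ is nonincreasing in $K$. Applying Lemma 4 at a larger load gives (10) with any $r'\in(0,M_0)$ in place of $r$. The argument above then applies with $r'$, and its exponent tends to zero as $r'\uparrow M_0$. This completes the proof of Corollary 1. ∎

## Appendix E. Proof of Proposition 2

Per-antenna STS is TS with $KM$ single-antenna users. Since the entries of $x_k$ are independent, $I(x_k;\hat x_k|\mathcal A)$ is at least the sum of the corresponding scalar informations. It therefore suffices to treat joint STS and TS, provided we obtain $\nu=0$ for TS with $M=1$.

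Every subsequence has a further subsequence along which $\mathcal C_{\rm sum}$ converges to some $\mathcal C_*$. It suffices to find a good modulation along such a subsequence.

Below, $\zeta$ denotes quantities independent of $L$ that are $O(\rho^{-j})$ for every $j$.

### 1. The modulation

For TS, let $\Lambda_0=\mathbb Z[i]^M$. For joint STS, take the ring of integers of a degree-$M$ extension of $\mathbb Q(i)$, and let $\Lambda_0$ be its image under the $M$ embeddings that fix $i$. Every nonzero point of this lattice satisfies $\prod_m|v^m|\ge1$, because its relative norm is a nonzero Gaussian integer.

Let $\Lambda=a\Lambda_0$ have covolume $V$, and put

$$P(x)\propto e^{-|x|^2}\quad(x\in\Lambda),\qquad C_0^{-1}\rho^{-r}\le V\le C_0\rho^{-r}.$$

The constants $C_0$ and $a$ are chosen below.

Put $\chi(s)=\sum_{\xi\in\Lambda^*}e^{-\pi^2s|\xi|^2}$, where $\Lambda^*$ is the real dual lattice. For all $s>0$ and $j\ge1$, we have $\ln\chi(s)\le C_j(a^2/s)^j$. Poisson summation gives, for $\Sigma\succeq sI$ and every shift $t$,

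$$V^n\sum_{x\in\Lambda^n}\phi_\Sigma(x-t)=\sum_{\xi\in(\Lambda^*)^n}e^{-\pi^2\xi^H\Sigma\xi}\cos(2\pi\,\mathrm{Re}\,\xi^Ht)\le\chi(s)^n.\tag{13}$$

In particular, $P=V\phi_I/\chi(1)$ and $\sum_x\sqrt{P(x)P(x-v)}\le e^{-|v|^2/4}$. Differentiating the identity in (13) twice at $t=0$ gives

$$(1-\zeta)I\preceq\mathbb Exx^H\preceq I.$$

Thus Assumption 2 holds. The entropy of $P$ is $-\ln V+O(1)$, with a bound independent of $C_0$ for large $\rho$.

Consider any linear channel $y=Bx+z$ with standard Gaussian noise and input $P$ or $P^{\otimes K}$. Let $x'$ be a fresh posterior sample. Since each joint density $p(x,y)$ is at most $p(y)$,

$$\Pr(x-x'=v)\le\sum_x\int\sqrt{p(x,y)p(x-v,y)}\,dy\le e^{-|v|^2/4-|Bv|^2/4}.\tag{14}$$

### 2. Single-user estimates

We use the counting bound

$$V\sum_{v\in\Lambda\setminus\{0\}}f(v)\le C\int f.\tag{15}$$

Here $f\ge0$ is a nonincreasing function of $|v|$ for TS, and a product of nonincreasing functions of the $|v^m|$ for STS.

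By the layer-cake formula, it suffices to check centered balls and polydiscs. A ball of radius $t$ contains at most $C(t/a)^{2M}$ nonzero points. A polydisc with radii $t_m$ contains none if $\prod_mt_m<a^M$. Otherwise, cut its first disc into at most $C\prod_mt_m^2/a^{2M}$ pieces of diameter less than $a^M/\prod_{m\ge2}(2t_m)$. Each resulting part of the polydisc contains at most one lattice point. This proves (15).

For a constant $\kappa\in(0,1/16]$, fixed in Part 3, define

$$\vartheta(H)=\sum_{v\in\Lambda}e^{-|v|^2/4-\kappa\|u(v)\|^2},\qquad\bar\varepsilon=\mathbb E\ln\vartheta(H).$$

We claim that

$$\bar\varepsilon\le C\rho^{-d}(\ln\rho)^{\nu/2}.\tag{16}$$

*TS.* The inequality $\ln\vartheta\le\vartheta-1$ and (15) give

$$\bar\varepsilon\le\frac{C}{V\rho^N}\int e^{-|v|^2/4}\max(|v|,a)^{-2N}dv.$$

The integral is $O(a^{2M-2N})$, $O(\ln\rho)$, or $O(1)$ according as $M<N$, $M=N$, or $M>N$.

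*TS with $M=1$.* Here $\ln\vartheta\le\psi(\kappa\rho a^2\|H\|^2)$, where $\psi(s)=\ln\sum_{z\in\mathbb Z[i]}e^{-s|z|^2}$. The density of $\|H\|^2$ is at most $Cs^{N-1}$, and $\int_0^\infty\psi(s)s^{N-1}ds<\infty$. Hence $\bar\varepsilon\le C(\rho a^2)^{-N}$, with no logarithm even when $N=1$.

*Joint STS.* We have $\mathbb Ee^{-\kappa\|u(v)\|^2}=\prod_m(1+\kappa\rho|v^m|^2/N)^{-N}$. Bound $N-1$ powers of the product using $\prod_m|v^m|\ge a^M$, and apply (15) to the remaining power. This gives

$$\bar\varepsilon\le C(\rho^MV)^{-(N-1)}V^{-1}(\ln\rho/\rho)^M,$$

which completes the proof of (16).

Let $\mathcal I(\eta)=I(x;\sqrt\eta\,u(x)+z\,|\,H)$, with standard Gaussian noise $z$. Its derivative is the MMSE of $u(x)$ [18], namely $\frac12\mathbb E\|u(x-x')\|^2$. For $\eta\ge1/2$, the MMSE given $H$ is at most $2JN$. By (14), it is also at most $C(\vartheta-1)$. It is therefore at most $C\ln\vartheta$, and

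$$\mathcal I(1)-\mathcal I(\eta)\le C\bar\varepsilon(1-\eta),\qquad\tfrac12\le\eta\le1.\tag{17}$$

Also, $1/p(x|y)\le\big(\sum_{x'}\sqrt{p(x'|y)/p(x|y)}\big)^2$. By Jensen's inequality and (14), the equivocation at $\eta=1$ is at most $2\bar\varepsilon$. Taking $\kappa=1/16$ here shows that it tends to zero as $\rho\to\infty$.

Thus $\mathcal I(1)=-\ln V+O(1)$, and $\mathcal I(1)$ is continuous in $a$. By Lemma 4, we can fix $C_0$ and, for every large $\rho$, choose $a$ such that

$$\beta\,\mathcal I(1)=\mathcal C_*-\rho^{-2d}.\tag{18}$$

This places the system just before the waterfall, as the next lemma confirms.

### 3. Localization of the posterior

**Lemma 5.** *Keep the modulation in (18). Let $\gamma=\gamma_L\in[1/2,1]$ tend to one, and run the channel at SNR $\gamma\rho$ with $K$ or $K-1$ users. If $x'$ is a fresh posterior sample, then $\mathrm{tr}\,D(x-x')\le C\bar\varepsilon$ w.h.p.*

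*Proof.* In this proof, $K$ is the actual number of users, and $A,u_k,q_k,D,\Psi$ are formed with $\gamma\rho$. The quantities $\vartheta$ and $\mathcal I$ keep their earlier meaning. Call $v\in\Lambda^K$ *far* if $\mathrm{tr}\,D(v)>D_0$, for a constant $D_0$ chosen below.

*Moderate errors.* Set $4\kappa=D_0^{-1}\ln(1+D_0/4)$. If $v$ is not far, then $\det(I+D/4)^{-L}\le e^{-4\kappa L\,\mathrm{tr}D}$. By (5), (14), and $\gamma\ge1/2$,

$$\Pr\big(t<\mathrm{tr}\,D(x-x')\le D_0\,\big|\,\mathcal H\big)\le e^{-2\kappa tL}\prod_k\vartheta(H_k).$$

For $t=\beta\bar\varepsilon/\kappa$, this tends to zero in probability by the law of large numbers.

*Far errors.* Given $\mathcal A$, let $p$ and $p_G$ be the output densities for the lattice input and the standard Gaussian input. Put

$$R_{\rm all}=\frac{p(Y)}{p_G(Y)},\qquad R_{\rm far}=\sum_{x':\,x-x'\text{ far}}\frac{P^{\otimes K}(x')\,p(Y|x')}{p_G(Y)}.$$

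The conditional probability of a far error is $R_{\rm far}/R_{\rm all}$. It suffices to show that, w.h.p.,

$$L^{-1}\ln R_{\rm all}\ge\rho^{-2d}-\zeta-o(1),\qquad L^{-1}\ln R_{\rm far}\le\zeta+o(1).\tag{19}$$

We use the Efron–Stein, Gaussian Poincaré, and Gaussian concentration inequalities [21].

*First inequality in (19).* Removing user $k$ changes $\Psi$ by at most $\|A_k\|^2$, so $\mathrm{Var}\,\Psi=O(L)$. The factor $\gamma$ changes $\Psi$ by at most $NL\ln(1/\gamma)$. Hence $\Psi/L$ and $\mathbb E[\Psi|\mathcal H]/L$ converge in probability to $\mathcal C_*$.

We have

$$-\ln p_G(Y)=NL\ln\pi+\Psi+Y^H(I+AA^H)^{-1}Y.$$

The last term is a quadratic form in $(x,Z)$ whose matrix is an orthogonal projection of rank $NL$. Given $\mathcal A$, its mean is at least $(1-\zeta)NL$. Its variance is $O(L)$, because $(x,Z)$ has independent centered blocks with bounded fourth moments.

Put $F=-\ln p$ and $\hat Z=\mathbb E[Z|Y,\mathcal A]$. The real gradient of $F$ is $2\hat Z$, and Jensen's inequality gives

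$$F(Y+e)-F(Y)\le2\,\mathrm{Re}\,\hat Z^He+|e|^2.$$

In the Efron–Stein bound for $\mathrm{Var}(F(Y)|\mathcal A)$, the noise therefore contributes $O(L)$ by the Poincaré inequality. User $k$ contributes $O(1+\|A_k\|^4)$ by the one-sided bound above, since $A_k^H\hat Z$ is a conditional mean of $A_k^HZ$. Thus $\mathbb E\,\mathrm{Var}(F(Y)|\mathcal A)=O(L)$.

The conditional mean of $F(Y)$ is $NL\ln(\pi e)$ plus the mutual information at the realized $\mathcal A$. The latter is at most the sum of the $K$ interference-free informations. These are i.i.d. and bounded by the entropy of $P$. Their mean is at most $\mathcal I(\mathbb E\|S_1\|_{\rm op}^2)$, which tends to $\mathcal I(1)$. Combining these estimates with (18) proves the first inequality.

*Second inequality in (19).* For the Gaussian input, the posterior is $\mathcal{CN}(m(y),\Sigma)$ with $\Sigma=(I+A^HA)^{-1}$, and $m(Y)\sim\mathcal{CN}(0,I-\Sigma)$. Using $P\le V\phi_I$ and then (13),

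$$\begin{aligned}\mathbb E[R_{\rm far}|\mathcal A]&\le V^{2K}\sum_{v\text{ far}}\sum_x\int p_G(y)\,\phi_\Sigma(x-m(y))\,\phi_\Sigma(x-v-m(y))\,dy\\&=V^{2K}\sum_{v\text{ far}}\phi_{2\Sigma}(v)\sum_x\phi_{I-\Sigma/2}(x-v/2)\\&\le\chi(1/2)^Ke^\Psi\,\Omega,\end{aligned}\tag{20}$$

where

$$\Omega=V^K(2\pi)^{-KM}\sum_{v\text{ far}}e^{-|v|^2/2-|Av|^2/2}.$$

Apply (5) with $t=1/2$. When the law of $\Gamma$ is tilted by $\prod_ke^{-q_k(v_k)/2}$, its mean becomes $(I+D(v)/2)^{-1}$. For far $v$, Markov's inequality shows that $\lambda_{\min}(\Gamma)\le4N/D_0$ with tilted probability at least $1/2$. Therefore

$$\mathbb E[\Omega|\mathcal H]\le2\,\mathbb E_\Gamma\Big[1\{\lambda_{\min}(\Gamma)\le4N/D_0\}\prod_k\theta_k\Big],\qquad\theta_k=\frac{V}{(2\pi)^M}\sum_{v\in\Lambda}e^{-|v|^2/2-q_k(v)/2}.$$

Split the expectation into $\Omega_1$, where $\|\gamma\rho\Gamma\|_{\rm op}\le R$, and the remainder $\Omega_2$.

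By (6) and (15), $\mathbb E_H\theta_k\le V+C\det(I+\gamma\rho\Gamma)^{-\alpha}$. Hence (7) and (8) give

$$\limsup\frac{\ln\mathbb E\Omega_2}{L}\le-N\ln\rho+C-\min\{\ln D_0,\;(\alpha\beta-1)\ln(1+R)\},$$

where $C$ does not depend on $D_0$ or $R$. By Lemma 4, we can fix $D_0$ and $R$, independently of $\rho$, so that the right side is at most $-\mathcal C_*-1$. Then $e^\Psi\Omega_2\le1$ w.h.p.

For $\Omega_1$, write $q_k(v)=v^HB_kv$, where $\|B_k\|_{\rm op}\le R\|H_k\|^2$. By (13),

$$\theta_k\le\det(I+B_k)^{-1}\,\chi\big(2/(1+R\|H_k\|^2)\big).$$

The product of the $\chi$ factors is at most $e^{L(\zeta+o(1))}$ w.h.p. By (5) and (9),

$$\mathbb E_\Gamma\prod_k\det(I+B_k)^{-1}=\mathbb E[e^{-\Psi}|\mathcal H].$$

The gradient of $\Psi$ with respect to $A$ has norm at most $\sqrt{NL}$. As a function of $\sqrt L\,S$, the squared Lipschitz constant of $\Psi$ is thus at most $N\rho\max_k\|H_k\|^2$, which is $O(\ln K)$ w.h.p. Gaussian concentration gives $\mathbb E[e^{-\Psi}|\mathcal H]\le e^{-L\mathcal C_*+o(L)}$ w.h.p.

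Hence $e^\Psi\Omega_1\le e^{L(\zeta+o(1))}$ w.h.p. Markov's inequality, applied to $\Omega$ and in (20), proves the second inequality in (19). ∎

### 4. A single-user statistic

We now construct from $(Y,\mathcal A)$ a nearly interference-free observation of user 1.

Let $X=\sum_{k\ge2}S_ku_k(x_k)$ and $Y^\circ=\sqrt\gamma X+Z$. Let $\Sigma_\gamma$ be the real posterior covariance of $X$ given $Y^\circ$ and the channel. The MMSE satisfies [19]

$$-\frac{d}{d\gamma}\mathbb E\,\mathrm{tr}\,\Sigma_\gamma=2\,\mathbb E\|\Sigma_\gamma\|^2,\qquad\mathbb E\,\mathrm{tr}\,\Sigma_\gamma\le NL/\gamma.$$

We can therefore choose $\gamma\in[1-L^{-1/2},1]$ with $\mathbb E\|\Sigma_\gamma\|^2=O(L^{3/2})$.

Let $\Phi$ be the posterior mean of $Z$ in this system, and put $\Xi=\Phi^H\Phi/L$. Each entry of $(Z-\Phi)^H\Phi$ has mean absolute value at most

$$C\big(\mathbb E\|\Sigma_\gamma\|_{\rm op}\;\mathbb E\|\Phi\|^2\big)^{1/2}=O(L^{7/8}).$$

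Next, Jensen's inequality gives

$$\|Z-\Phi\|^2/L\le\|S\|_{\rm op}^2\,\mathbb E[\mathrm{tr}\,D(x-x')\,|\,x,Y^\circ,\mathcal A].$$

The second moment of $\mathrm{tr}\,D(x-x')$ is bounded in $L$. By Lemma 5, the right side is thus at most $C\bar\varepsilon$ w.h.p. Since $Z^HZ/L\to I$, we obtain, w.h.p.,

$$Z^H\Phi/L=\Xi+o(1),\qquad\eta I\preceq\Xi\preceq2I,\qquad\eta=1-C\bar\varepsilon\ge\tfrac12.\tag{21}$$

In the actual system, scale $Y$ by $\sqrt\gamma$ and add independent noise to restore unit noise variance. The result is $\sqrt\gamma X+\tilde Z$, where $\tilde Z=Z+S_1u$ and $u=\sqrt\gamma\,u_1(x_1)$.

Given $u$, the divergence of $\tilde Z$ from standard Gaussian noise is at most $\|u\|^4/(2L)$. Apply the same estimator $\Phi$ to this observation. By Pinsker's inequality, (21) remains true with $\tilde Z$ in place of $Z$.

Gaussian regression gives

$$S_1=\tilde Z(LI+u^Hu)^{-1}u^H+L^{-1/2}W(I+uu^H/L)^{-1/2},$$

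where $W$ is standard Gaussian and independent of $\tilde Z$, $x_1$, $H_1$, and the other users. Hence, in probability,

$$S_1^H\Phi\,\Xi^{-1}=u+L^{-1/2}W^H\Phi\,\Xi^{-1}+o(1).$$

Conditionally, the middle term has independent Gaussian rows with covariance $\Xi^{-1}\preceq\eta^{-1}I$. Add independent Gaussian rows with covariance $\eta^{-1}I-\Xi^{-1}$, and call the result $T$. Put $T=0$ if the bounds on $\Xi$ fail. Then, in distribution,

$$(x_1,H_1,T)\longrightarrow\big(x,\;H,\;u(x)+\eta^{-1/2}z\big).\tag{22}$$

### 5. The MMSE detector

With $u=u_1$ at the original SNR, define

$$g(t,x)=-\eta\|t-u(x)\|^2-\ln\sum_{x'}P(x')e^{-\eta\|t-u(x')\|^2}.$$

Apart from the term $-\eta\|u(x)\|^2$, which does not involve $t$, this is affine in $x$. A maximizer $t^*$ of $\mathbb E[g(t,x_1)|Y,\mathcal A]$ over $\|t\|\le b$ can therefore be chosen as a measurable function of $(\hat x_1,H_1)$.

For each $t$, the function $P(x)e^{g(t,x)}$ is a probability mass function. Nonnegativity of divergence gives

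$$I(x_1;\hat x_1|\mathcal A)\ge\mathbb E\,g(t^*,x_1)\ge\mathbb E\,g(T_b,x_1),$$

where $T_b$ is the radial projection of $T$ onto the ball of radius $b$.

The bounds $-\eta\|t-u(x)\|^2\le g(t,x)\le-\ln P(x)$ provide uniform integrability. Let $L\to\infty$ using (22), and then let $b\to\infty$. We obtain $\liminf I(x_1;\hat x_1|\mathcal A)\ge\mathcal I(\eta)$.

By symmetry of the users, (17), and (18),

$$\liminf\mathcal C_{\rm sep}\ge\beta\,\mathcal I(\eta)\ge\mathcal C_*-\rho^{-2d}-C\bar\varepsilon^2.$$

Substituting (16) proves Proposition 2. ∎

## References

[1] K. Takeuchi, T. Tanaka, and T. Yano, "Asymptotic analysis of general multiuser detectors in MIMO DS-CDMA channels," arXiv:0706.3170, 2007.

[2] S. Verdú and S. Shamai, "Spectral efficiency of CDMA with random spreading," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[3] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

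[4] R. R. Müller and W. H. Gerstacker, "On the capacity loss due to separation of detection and decoding," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[5] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[6] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[7] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[8] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[9] S. V. Hanly and D. N. C. Tse, "Resource pooling and effective bandwidths in CDMA networks with multiuser receivers and spatial diversity," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

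[10] A. Mantravadi, V. V. Veeravalli, and H. Viswanathan, "Spectral efficiency of MIMO multiaccess systems with single-user decoding," *IEEE J. Sel. Areas Commun.*, vol. 21, 2003.

[11] L. Zheng and D. N. C. Tse, "Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[12] P. Elia, K. R. Kumar, S. A. Pawar, P. V. Kumar, and H.-F. Lu, "Explicit space-time codes achieving the diversity-multiplexing gain tradeoff," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] C. Ling and J.-C. Belfiore, "Achieving AWGN channel capacity with lattice Gaussian coding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] X. Giraud, E. Boutillon, and J.-C. Belfiore, "Algebraic tools to build modulation schemes for fading channels," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[15] S. Tavildar and P. Viswanath, "Approximately universal codes over slow-fading channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

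[16] J. L. Lebowitz, "GHS and other inequalities," *Commun. Math. Phys.*, vol. 35, 1974.

[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[18] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[19] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[20] S. B. Korada and N. Macris, "Tight bounds on the capacity of binary input random CDMA systems," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
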